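# Spectral or Fractal Dimension? Optimal Second-Order Coherence under Static Local Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ noisy double integrators on an arbitrary connected graph of bounded degree, controlled by static, linear, relative feedback with bounded gains and bounded range. The gains may have either sign and may be designed for the graph. We determine the best achievable network coherence to within a factor $O(N^\varepsilon)$, for every $\varepsilon>0$, using a range that depends on $\varepsilon$ but not on $N$. For reciprocal (symmetric) feedback, the optimum is the normalized sum of the nonzero Laplacian eigenvalues raised to the power $-3/2$. Without reciprocity, it is a box-counting quantity that depends only on graph distances. For families with spectral dimension $d_s$ and fractal dimension $d_f$, the optimal growth exponents are therefore $\max\{3/d_s-1,0\}$ and $\max\{3/d_f-1,0\}$, respectively.

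## I. Introduction

A formation whose members measure only their neighbors cannot stay rigid under persistent random forcing. Network coherence, the mean steady-state variance of the deviation from the average position, measures this loss of rigidity. A basic design question is how small the graph allows it to be.

Bamieh et al. [2] answered this question for spatially invariant static feedback on tori, and they left open the right notion of dimension for general graphs. Patterson and Bamieh [1] asked whether similar limitations hold in non-integer dimension, and whether a purely topological measure captures them. For the standard Laplacian algorithm, they found that the fractal dimension does not. The Peano basin fractal and the two-dimensional torus both have fractal dimension two, but their second-order coherences scale as $N^2$ and $N$.

Later work bounded or computed the coherence of Laplacian feedback on many other graphs [5], [6]. Tegling et al. [3] showed that one controller state per node does not improve the scalings of spatially invariant relative feedback, and they suggested the spectral dimension as the proper generalization. Controllers of higher order are discussed in [4]. In one-dimensional formations with a reference, nonuniform and nonsymmetric gains are known to improve stability margins [7] and coherence [8]. These works do not determine the optimum over local feedback on a general graph.

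We show that there are two answers, and that reciprocity decides between them. Let $\lambda_i$ be the Laplacian eigenvalues, $D$ the diameter, and $p(t)$ the largest number of nodes at pairwise distance at least $t$. On every connected graph of bounded degree, the optimal second-order coherence under static, bounded, local, relative feedback is

$$
\frac1N\sum_{i=2}^N\lambda_i^{-3/2}\quad\text{with symmetric gains},\qquad\qquad
\frac1N\max_{1\le t\le D}t^3p(t)\quad\text{with general gains},
$$

up to a factor $O(N^\varepsilon)$. The lower bounds hold for every fixed range. The upper bounds use a range depending on $\varepsilon$, and signed gains designed with knowledge of the whole graph. The two expressions have the same exponent on tori, but fractals separate them. On the Peano basin fractal they are $N^{5/4}$ and $N^{1/2}$, while on the two-dimensional torus both are $N^{1/2}$.

Both constructions use displacements within small groups of agents as auxiliary variables. These variables are noisy and contribute to the coherence, so their variances must also be controlled. Several tools are borrowed. Superposing relaxation rates to obtain uniform damping is familiar in seismology [9]. We also use hierarchical averaging [10], Richardson extrapolation, and ball growing [11].

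Section II defines the model, and Section III introduces the graph quantities and partitions. Section IV derives the two theorems. Section V applies them to self-similar graphs, and Section VI concludes. Three longer derivations appear in the appendices.

## II. Network Coherence

Let $G$ be a connected, undirected graph with $N\ge2$ nodes, degrees at most $\Delta$, distance $d(\cdot,\cdot)$, and closed balls $B(v,t)$. Its Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. We use the standard bounds $\lambda_2\ge N^{-2}$ and $\lambda_N\le2\Delta$.

### A. Coherence in Networks with Second-Order Dynamics

The positions $x(t)\in\mathbb R^N$ obey

$$
\ddot x=-K_0x-K_1\dot x+w, \tag{1}
$$

where $w$ is white noise of identity intensity. Let $X(t)$ be the impulse response from $w$ to $x$, and let $J=I-\frac1N\mathbf 1\mathbf 1^T$.

**Definition II.1.** The *network coherence* of (1), started from rest, is

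$$
H:=\lim_{t\to\infty}\frac1N\,\mathbf E|Jx(t)|^2=\frac1N\int_0^\infty|JX(t)|_F^2\,dt .
$$

Here $|\cdot|$ is the Euclidean or operator norm and $|\cdot|_F$ is the Frobenius norm. For a signal $y$ driven by white noise, $\|y\|^2$ denotes its steady-state mean square, which is the squared $H_2$ norm of its transfer function. Modulo common translation and common velocity, (1) is controllable and is observable from $Jx$. Hence $H<\infty$ exactly when the noise-free system reaches consensus.

### B. Admissible Feedback

**Definition II.2.** The pair $(K_0,K_1)$ is *admissible with range $r$* if each of the two real matrices satisfies

$$
K\mathbf 1=0,\qquad |K_{ij}|\le1,\qquad K_{ij}=0\ \text{ when } d(i,j)>r .
$$

It is *reciprocal* if both matrices are also symmetric.

The value of the gain bound affects only constants. Replacing $(K_0,K_1)$ by $(\theta^{-2}K_0,\theta^{-1}K_1)$ replaces $X(t)$ by $\theta X(t/\theta)$ and multiplies $H$ by $\theta^3$. We call this operation *rescaling*. The standard algorithm $K_0=K_1=L$ has $H=\frac1{2N}\sum_{i\ge2}\lambda_i^{-2}$, and it is admissible with range one after rescaling.

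## III. Graph Indices and Partitions

**Definition III.1.** The *spectral index* and the *packing index* of $G$ are

$$
\Sigma(G):=\frac1N\sum_{i=2}^N\lambda_i^{-3/2},\qquad
\Pi(G):=\frac1N\max_{1\le t\le D}t^3p(t).
$$

The maximum is attained at an integer. Note that $\Pi(G)\ge1$ and $\Sigma(G)\ge\frac12(2\Delta)^{-3/2}$. The constructions use two kinds of partition.

*Clusters.* Given a positive integer $M<N$, choose a maximal set of nodes at pairwise distance greater than $2M$, and grow a shortest-path forest from this set. We call its trees *$M$-clusters*. Each has radius at most $2M$. Each also contains the ball of radius $M$ about its root, so it has at least $M+1$ nodes.

*Cells.* The second partition is a hierarchy, equipped with routes for collecting averages. It is constructed in Appendix A.

**Property III.1.** Let $m\ge1$ be an integer, let $G'$ be a connected graph with $n\ge5^m$ nodes and arbitrary degrees, and put $b=n^{1/m}$. There are nested partitions of the nodes into *cells* of levels $0,\dots,m$, running from singletons to the whole graph. Every cell contains a *leader*, and every cell $A$ of level $j\ge1$ has a *chain* of nodes $v_1,\dots,v_{\ell_A}$, such that:

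1. A cell of level $j$ has between $b^j$ and $3b^j$ nodes. In particular, it has at most $3b$ children.
2. Consecutive chain nodes are at distance at most two. The chain of $A$ contains the leaders of its children and starts at one of them, which is the leader of $A$. It may repeat nodes and may leave $A$.
3. Each node occupies at most $m(m+1)(2m+3)$ positions in all the chains together.
4. $\ell_A\le Cb^{j+1}$ and $\sum_A\ell_A^3\le Cb^6\,n\,\Pi(G')$, where $C$ depends only on $m$.

## IV. Coherence Analysis

For each class of feedback, we derive a lower bound, construct a feedback that nearly attains it, and state the resulting theorem.

### A. Coherence under Reciprocal Feedback

#### 1) Lower bound

Let $K$ be either matrix of an admissible reciprocal pair. Expanding differences along shortest paths gives

$$
x^TKx=-\sum_{i<j}K_{ij}(x_i-x_j)^2\le\sum_{i<j,\ d(i,j)\le r}(x_i-x_j)^2\le\kappa\,x^TLx,
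$$

where $\kappa$ depends only on $\Delta$ and $r$.

Assume $H<\infty$, and restrict $P(s)=s^2I+sK_1+K_0$ to the invariant subspace $\mathbf 1^\perp$. There, $P(s)^{-1}$ is the Laplace transform of $JX$, so it has no pole with $s>0$. The symmetric matrix $P(s)$ is thus nonsingular for all $s>0$. It is positive definite for large $s$, and by continuity for all $s>0$. Therefore

$$
0\prec P(s)\preceq s^2I+2\kappa L\qquad(0<s\le1).
$$

By Hilbert's integral inequality [12], the Laplace transform $\hat f$ of any $f\in L^2(0,\infty)$ satisfies $\int_0^\infty|\hat f(s)|^2ds\le\pi\int_0^\infty|f(t)|^2dt$. We apply this to each entry of $JX$ and compare ordered eigenvalues:

$$
\pi NH\ge\int_0^1|P(s)^{-1}|_F^2\,ds\ge\sum_{i=2}^N\int_0^1\frac{ds}{(s^2+2\kappa\lambda_i)^2}\ge c\sum_{i=2}^N\lambda_i^{-3/2}. \tag{2}
$$

The last step restricts the $i$th integral to $s\le\sqrt{\lambda_i/(2\Delta)}$.

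#### 2) Construction

Relative feedback cannot apply absolute damping to the mean of a cluster, but it can do so to a displacement inside the cluster. We make $m$ such displacements carry waves across the network, give each its own damping rate, and couple them to the mean.

Fix an integer $m$ with $1\le m<N$, and partition $G$ into $m$-clusters. On each cluster choose $m+1$ orthonormal vectors, numbered $0,\dots,m$, with vector $0$ constant and positive. Let the columns of $U_k$ be the $k$th vectors of all the clusters. Put

$$
\tilde L=U_0^TLU_0,\qquad R=I-\sum_{k=0}^mU_kU_k^T .
$$

The matrix $\tilde L$ couples only adjacent clusters, and its kernel is spanned by $U_0^T\mathbf 1$. By interlacing, its eigenvalues satisfy $\lambda_i\le\tilde\lambda_i\le2\Delta$.

Let $W$ be the adjacency matrix of the path on $0,\dots,m$. Set $b=(2\Delta/\lambda_2)^{1/(2m)}$ and $\gamma_k=\sqrt{\lambda_2}\,b^{k-1}$, and define

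$$
\begin{aligned}
K_0&=\sum_{k,l=0}^m(3I-W)_{kl}\,U_k\tilde LU_l^T+\lambda_2\sum_{k=1}^mU_kU_k^T+R,\\
K_1&=\sum_{k=1}^m\gamma_kU_kU_k^T+R .
\end{aligned}
$$

These matrices are symmetric, annihilate $\mathbf 1$, and have range at most $8m+1$. Since $|K_0|\le12\Delta$ and $|K_1|\le\sqrt{2\Delta}$, rescaling with $\theta=\sqrt{12\Delta}$ makes them admissible.

For a unit eigenvector $\psi$ of $\tilde L$ with eigenvalue $\lambda$, the coordinates $\xi_k=(U_k\psi)^Tx$ satisfy the closed system

$$
\ddot\xi+\operatorname{diag}(0,\gamma_1,\dots,\gamma_m)\,\dot\xi+\big[\lambda(3I-W)+\lambda_2\operatorname{diag}(0,1,\dots,1)\big]\xi=w', \tag{3}
$$

where $w'$ is white noise of identity intensity. Appendix B shows that, for every $\lambda\in[\lambda_2,2\Delta]$, this system is stable and

$$
\|\xi\|^2\le Cm^9b^2\lambda^{-3/2}, \tag{4}
$$

with an absolute constant $C$.

For $\lambda=0$, the coordinate $\xi_0$ is the average mode, which $J$ removes. Each other $\xi_k$ then has variance $1/(2\gamma_k\lambda_2)\le\lambda_2^{-3/2}$. Each coordinate in the range of $R$ has variance $1/2$. We sum these contributions, using interlacing and $b^2\le2\Delta N^{2/m}$. If $m\ge N$, the standard algorithm already suffices, because $\lambda_i^{-2}\le m\lambda_i^{-3/2}$. Together with (2), this proves the first theorem.

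**Theorem IV.1.** *Let $G$ be a connected graph with $N\ge2$ nodes and degrees at most $\Delta$.*

1. *Every admissible reciprocal feedback of range $r$ has $H\ge c(\Delta,r)\,\Sigma(G)$, where $c(\Delta,r)>0$.*
2. *For every integer $m\ge1$, there is an admissible reciprocal feedback of range $8m+1$ with*
$$
H\le C(\Delta)\,m^9N^{2/m}\,\Sigma(G).
$$

Taking $m=\lceil\log N\rceil$ gives $H=O(\Sigma(G)\log^9N)$ with logarithmic range.

### B. Coherence under General Feedback

#### 1) Lower bound

Relative feedback gives $X(t)\mathbf 1=t\mathbf 1$. We first show that this response spreads at bounded speed. The matrix $X(t)$ is the upper right block of $e^{t\mathcal A}$, where $\mathcal A$ is the state matrix of (1). The absolute row sums of $\mathcal A$ are bounded by some $a=a(\Delta,r)\ge1$, and $\mathcal A^k$ has range at most $kr$. For an integer $\rho\ge0$ and $t\le c_1(\rho+1)$, with $c_1=1/(8ea^2r)$, it follows that

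$$
\sum_{j\notin B(i,\rho)}|X_{ij}(t)|\le\sum_{k\ge\max\{2,(\rho+1)/r\}}\frac{(at)^k}{k!}\le at\sum_{k\ge2}(8a)^{-(k-1)}\le\frac t4. \tag{5}
$$

Here we used $k!\ge(k/e)^{k-1}$.

Fix an integer $\ell\in[1,D]$ and $p(\ell)\ge2$ centers at pairwise distance at least $\ell$. Put $h=\lceil\log_2N\rceil$ and $\rho=\lfloor(\ell-1)/(2h)\rfloor$. A ball cannot more than double $h$ times. Thus, for each center $v$, there is an integer $0\le j<h$ for which

$$
I_v=B(v,j\rho),\qquad O_v=B(v,(j+1)\rho)
$$

satisfy $|O_v|\le2|I_v|$. The sets $O_v$ are disjoint.

Let $v^*$ maximize $|I_v|$, and take $v\ne v^*$. By (5), the vector $X(t)\mathbf 1_{O_v}$ is at least $3t/4$ on $I_v$ and at most $t/4$ on $I_{v^*}$. Pairing the nodes of $I_v$ with distinct nodes of $I_{v^*}$ gives

$$
|JX(t)\mathbf 1_{O_v}|^2\ge|I_v|\,t^2/8\ge|O_v|\,t^2/16 .
$$

The indicators are orthogonal, so $|JX(t)|_F^2\ge(p(\ell)-1)t^2/16$. We integrate up to $c_1(\rho+1)\ge c_1\ell/(2h)$ and maximize over $\ell$ to obtain

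$$
H\ge c(\Delta,r)\,\Pi(G)/\log^3N. \tag{6}
$$

#### 2) Agents as noisy memory

A *register controller* on a graph $G'$ is a system

$$
\ddot x=F_3z+w,\qquad \dot z=F_1z+F_2x+\nu,\qquad F_2\mathbf 1=0. \tag{7}
$$

Each component of $z$, called a register, is stored at a node. The matrices couple only nodes at distance at most two, and $(w,\nu)$ is white noise of identity intensity. The *cost* is $\|Jx\|^2+\|z\|^2$.

Static feedback can emulate such a controller. Let $G'$ be obtained by contracting the $M$-clusters of $G$, and suppose (7) has at most $M$ registers per node. The root $v$ of each cluster represents the corresponding node of $G'$. Every other member $i$ holds a register $z_i=x_i-x_v$, and unused registers are assigned the equation $\dot z_i=-z_i+\nu_i$. With $x$ denoting the root positions, apply the forces

$$
u_v=(F_3z)_v,\qquad u_i=u_v-\dot z_i+\big(F_1(z+\dot z)+F_2(x+\dot x)\big)_i .
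$$

This is static relative feedback on $G$ with range at most $12M+2$. Since $\ddot z_i=u_i-u_v+w_i-w_v$, it realizes (7) with

$$
\nu_i=\frac{w_i-w_v}{s+1}.
$$

Cluster sizes are bounded in terms of $\Delta$ and $M$, and hence so is the $H_\infty$ norm of the map from the physical noise to $(w,\nu)$. Measuring all positions from the average of the roots gives

$$
NH\le C(\Delta,M)\times\text{cost}. \tag{8}
$$

#### 3) A hierarchical controller

Take the cells of Property III.1, and put $q=2m$. From here on, $C$ depends only on $m$ unless other arguments are shown. We write $A$ for a cell of level at least one, $A'$ for a child of $A$, and $\bar x_A$ for the average of $x$ on $A$. Define

$$
y_{A'}=\bar x_{A'}-\bar x_A,\qquad Q_Ax=\sum_{A'}y_{A'}\mathbf 1_{A'} .
$$

The $Q_A$ are mutually orthogonal projections that sum to $J$.

Let $\ell_A^*$ be the greatest chain length among $A$ and its descendants. Assign to $A$ the time scale

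$$
\tau_A=\max\{b\ell_A^*,\ |A|^{1/3}\},
$$

and give singletons the time scale $1$. Property III.1 implies

$$
\tau_{A'}\le\tau_A\le Cb^3|A'|,\qquad \Theta:=\sum_A\tau_A^3\le Cb^9\,n\,\Pi(G'). \tag{9}
$$

Our target is the control law $u=-\sum_Ag_A(s)Q_Ax$, where

$$
g_A(s)=\tau_A^{-2}g(\tau_As),\qquad g(s)=\frac{1+2s}{(1+s/(4q+4))^{q+1}} .
$$

For $\operatorname{Re}s\ge0$ we have $|g(s)-1-2s|\le|s||1+2s|/4\le|s+1|^2/2$. Therefore

$$
|s^2+g_A(s)|\ge\tfrac12|s+1/\tau_A|^2,\qquad |g_A(s)|\le C\tau_A^{-2}(1+\tau_A|s|)^{-q}. \tag{10}
$$

The target law is not local. We approximate it with the following components.

*Adders.* An adder on a chain approximates the partial sums of inputs $f_1,\dots,f_\ell$. At position $k$ it has $q$ registers,

$$
\dot z_{a,k}=\frac{z_{a,k-1}-z_{a,k}+f_k}{a}+\nu_{a,k},\qquad a=1,\dots,q,\qquad z_{a,0}=0,
$$

and the output $\sum_a(-1)^{a-1}\binom qa z_{a,k}$. For $i\le k$, the transfer function from $f_i$ to this output is $\phi_d$, where $d=k-i+1$ and

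$$
1-\phi_d(s)=\sum_{a=0}^q(-1)^a\binom qa(1+as)^{-d}.
$$

The right side is a $q$th finite difference in $a$. Bounding it by the $q$th derivative gives

$$
|\phi_d(s)|\le2^q,\qquad|1-\phi_d(s)|\le q!\,(d|s|)^q\qquad(\operatorname{Re}s\ge0). \tag{11}
$$

Thus the transmission delay cancels to high order.

*Estimation.* Let $k(A')$ be the position of the leader of $A'$ in the chain of $A$. Put $e_{A,k}=x_{v_k}-\bar x_A$ and $e_A=e_{A,1}$, with $e=0$ for singletons. Then

$$
y_{A'}=e_{A,k(A')}-e_{A'},\qquad e_{A,k}=S_k^++S_k^-, \tag{12}
$$

where $S_k^+$ and $S_k^-$ are the sums of $\frac{|A'|}{|A|}(x_{v_k}-\bar x_{A'})$ over the children with $k(A')\le k$ and $k(A')>k$, respectively.

At $k=k(A')$, set $\mu_k=|A'|/|A|$ and $e'_k=e_{A'}$. At other positions, set both to zero. With $M_k=\sum_{i\le k}\mu_i$ and $S_0^+=S_{\ell_A}^-=0$,

$$
\begin{aligned}
S_k^+-S_{k-1}^+&=M_{k-1}(x_{v_k}-x_{v_{k-1}})+\mu_ke'_k,\\
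S_k^--S_{k+1}^-&=(1-M_k)(x_{v_k}-x_{v_{k+1}})+\mu_{k+1}e'_{k+1}.
\end{aligned}
$$

We feed these increments to a forward and a backward adder, replacing each $e_{A'}$ by its estimate $\hat e_{A'}$ from the level below. Through (12), the outputs define estimates $\hat e_{A,k}$ and $\hat y_{A'}$.

*Filtering.* Fix a realization $g(s)=\beta^T(sI-\Lambda)^{-1}\alpha$ of order $q+1$, with $\Lambda$ Hurwitz. The leader of $A'$ runs the filter

$$
\dot\zeta=\tau_A^{-1}\Lambda\zeta+\tau_A^{-1/2}\alpha\,\hat y_{A'}+\nu,\qquad o_{A'}=\tau_A^{-1/2}\beta^T\zeta. \tag{13}
$$

*Broadcast.* A third adder on the chain of $A$ receives a single input $f_A$ at position 1, with $f_A=0$ for the top cell. From its outputs $\hat f_{A,k}$, define

$$
f_{A'}=(\tau_{A'}/\tau_A)^2\big(\hat f_{A,k(A')}-o_{A'}\big). \tag{14}
$$

Node $v$ applies the force $u_v=f_{\{v\}}$.

These components form a register controller with coefficients bounded by $C$. The number of registers per node is at most

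$$
M=3q\,m(m+1)(2m+3)+m(q+1).
$$

This number does not depend on the degrees of $G'$, so it can be fixed before the clusters are chosen. Appendix C shows that, for $n\ge n_0(m)$,

$$
\text{cost}\le Cb^4\Theta. \tag{15}
$$

Contraction does not increase distances, so $n\Pi(G')\le N\Pi(G)$. We combine (8), (9) and (15), use $b\le N^{1/m}$, and rescale by a constant. If $N\le M$ or $n<n_0(m)$, then $N$ is bounded in terms of $\Delta$ and $m$, and the standard algorithm suffices. Together with (6), this proves the second theorem.

**Theorem IV.2.** *Let $G$ be a connected graph with $N\ge2$ nodes and degrees at most $\Delta$.*

1. *Every admissible feedback of range $r$ has $H\ge c(\Delta,r)\,\Pi(G)/\log^3N$, where $c(\Delta,r)>0$.*
2. *For every integer $m\ge1$, there is an admissible feedback of range $O(m^4)$ with*
$$
H\le C(\Delta,m)\,N^{13/m}\,\Pi(G).
$$

## V. Coherence and Graph Dimension

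Consider a family of connected graphs with bounded degree and $N\to\infty$. Let $H_r^*$ be the infimum of $H$ over a given class of admissible feedback of range $r$. The *optimal exponent* of the class is

$$
\inf_r\ \limsup_{N\to\infty}\frac{\log H_r^*}{\log N}.
$$

We write $\asymp$ for equality up to constants that are uniform over the family.

**Definition V.1.** The family has *fractal dimension* $d_f$ if $|B(v,t)|\asymp t^{d_f}$ for all $v$ and $1\le t\le D$. It has *spectral dimension* $d_s$ if $\lambda_i\asymp(i/N)^{2/d_s}$ for $2\le i\le N$.

In the first case, $p(t)\asymp Nt^{-d_f}$ and $D\asymp N^{1/d_f}$, so $\Pi\asymp N^{\max\{3/d_f-1,0\}}$. In the second, $\Sigma$ has order $N^{3/d_s-1}$, $\log N$, or $1$, according as $d_s<3$, $d_s=3$, or $d_s>3$. Letting $m$ grow in the two theorems gives the following.

**Corollary V.1.** *If the family has spectral dimension $d_s$, the optimal exponent of reciprocal admissible feedback is $\max\{3/d_s-1,0\}$. If it has fractal dimension $d_f$, the optimal exponent of general admissible feedback is $\max\{3/d_f-1,0\}$, regardless of its spectrum.*

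For the tree-like and Vicsek fractals, both indices can be evaluated directly. The theorems of [1] give $\sum\lambda_i^{-1}\asymp N^{1+1/d_f}$ and $\sum\lambda_i^{-2}\asymp N^{2+2/d_f}$. Since

$$
\Big(\sum\lambda_i^{-2}\Big)^{3/4}\le\sum\lambda_i^{-3/2}\le\Big(\sum\lambda_i^{-1}\Big)^{3/2},
$$

we obtain $\Sigma\asymp N^{1/2+3/(2d_f)}$. These graphs have $D\asymp N^{1/d_f}$, and covering them by earlier generations gives $p(t)=O(Nt^{-d_f})$. Taking $t=1$ and $t=D$ then shows $\Pi\asymp N^{\max\{3/d_f-1,0\}}$. Table I lists examples.

**Table I.** Exponents of $N$ in second-order coherence.

| Network | $d_f$ | $d_s$ | Standard algorithm [1], [2] | Optimal reciprocal | Optimal general |
|---|---|---|---|---|---|
| Ring | 1 | 1 | 3 | 2 | 2 |
| Vicsek fractal, parameter 4 | 1.46 | 1.19 | 2.37 | 1.52 | 1.05 |
| T fractal | 1.58 | 1.23 | 2.26 | 1.45 | 0.89 |
| Peano basin fractal | 2 | 4/3 | 2 | 5/4 | 1/2 |
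| Two-dimensional torus | 2 | 2 | 1 | 1/2 | 1/2 |
| Tree-like fractal, parameter 6 | 3 | 3/2 | 5/3 | 1 | 0 |
| Three-dimensional torus | 3 | 3 | 1/3 | 0 | 0 |

A gap between the Peano basin fractal and the two-dimensional torus survives optimization over reciprocal feedback. It closes when reciprocity is dropped. On tori, reciprocity costs nothing in the exponent. The improvement over the limits of [2] is possible there because the constructions are not spatially invariant.

## VI. Conclusion

For static, bounded, local, relative feedback on bounded-degree graphs, we have determined the optimal second-order coherence up to an arbitrarily small power of $N$. Reciprocal networks are limited by their natural frequencies, and hence by the spectral dimension. General networks are limited by the time needed to average disturbances over a region, and hence by the fractal dimension. A purely topological measure therefore captures the optimal growth exponent, although it does not capture that of the standard algorithm. We have not determined whether a single fixed range attains these exponents on every graph, or whether exponent zero can be improved to bounded coherence in all dimensions above three.

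## Appendix A. Derivation of the Cell Hierarchy

Here $V$, $D$ and $p$ refer to $G'$. Put $t_i=\min\{b^i,D\}$ and $X_0=V$. For $1\le i\le m$, let $X_i$ be a maximal set of nodes at pairwise distance greater than $4b^i$, and fix a shortest-path forest rooted at $X_i$. Then $|X_i|\le p(t_i)$ and $|X_m|=1$.

Define a rooted tree $\mathcal T$ on $V\times\{0,\dots,m\}$. If $v\notin X_i$, the parent of $(v,i)$ is $(v',i)$, where $v'$ is the parent of $v$ in the $i$th forest. If $v\in X_i$ and $i<m$, its parent is $(v,i+1)$. For $c\in X_i$, the *region* of $c$ at scale $i$ consists of the nodes $v$ for which $(v,0)$ descends from $(c,i)$. The connecting tree path has length at most $5mt_i$. The regions form nested partitions of $V$.

The path upward from $(v,0)$ enters layer $i\ge1$ within distance $\sum_{1\le k<i}4b^k\le b^i$ of $v$. If $d(v,c)\le b^i$, then $c$ is the unique point of $X_i$ nearest to this entry point. The region of $c$ therefore contains $B(c,b^i)$ and has at least $b^i$ nodes.

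We build the cells inductively, keeping each level-$j$ cell inside a region of scale $j$. Given level $j-1$, perform rounds $i=1,\dots,j$. In round $i$, treat each region of scale $i$ as follows.

1. List the ungrouped level-$(j-1)$ cells whose leaders lie in the region. Order them by the copies $(v,0)$ of their leaders in a fixed depth-first order of $\mathcal T$.
2. As long as possible, remove the shortest initial segment of total size at least $b^j$, and declare it a group.

The cells left on each list have total size less than $b^j$. After round $j$, every region of scale $j$ therefore contains a group. Add the remaining cells of that region to one of its groups. The groups are the level-$j$ cells, and their sizes lie between $b^j$ and $2b^j+3b^{j-1}\le3b^j$. This proves part 1.

To form a chain, join the leaders in a group by paths in $\mathcal T$, in depth-first order. Record each leader and, for each edge traversed, the node of $G'$ underlying the child end of that edge. Consecutive records are at distance at most two. The first record becomes the new leader, which proves part 2.

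Treat the enlarged groups as one extra round. Within a round, different regions use disjoint subtrees, and paths between consecutive entries of a depth-first list use each edge at most twice. A node is thus recorded at most $2(m+1)+1$ times per round. There are at most $m(m+1)$ rounds over all levels, which proves part 3.

A chain from round $i$ has length at most $Cbt_i$. That round creates at most $|X_{i-1}|$ groups. This is immediate for $i=1$, and for $i>1$ the available cells have total size less than $b^j|X_{i-1}|$. The contribution of the round to $\sum\ell_A^3$ is at most

$$
Cb^3t_i^3\,p(t_{i-1})\le Cb^6\,n\,\Pi(G').
$$

There are at most $p(t_j)$ enlarged groups, each with chain length at most $Cbt_j$, so they obey the same bound. This proves part 4. ∎

## Appendix B. Derivations for Reciprocal Feedback

We prove (4). In this appendix $C$ is absolute. Put $\delta=\lambda_2/\lambda\le1$, $g_0=0$, and $g_k=\gamma_k/\sqrt\lambda$ for $k\ge1$. Let $W'$ be $W$ with $\delta$ added to its $(0,0)$ entry. A change of time scale in (3) gives $\|\xi\|^2=\lambda^{-3/2}\|T\|_{H_2}^2$, where

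$$
T(s)=\big(s^2I+s\operatorname{diag}(g_k)+(3+\delta)I-W'\big)^{-1}.
$$

With the convention $\xi_{m+1}=0$,

$$
\xi^*(2I\mp W')\xi=\sum_{k=0}^m|\xi_k\mp\xi_{k+1}|^2+(1\mp\delta)|\xi_0|^2\ge\frac{|\xi|^2}{(m+1)^2}.
$$

Hence $|W'|\le2-(m+1)^{-2}$. The stiffness is positive definite and the damping is nonnegative, so $T$ has no poles in the open right half-plane.

Let $T(\mathrm i\omega)^{-1}\xi=f$, and put $a=3+\delta-\omega^2$. If $|a|\ge2$, the real part of $\xi^*f$ gives

$$
|\xi|\le\frac{|f|}{|a|-2+(m+1)^{-2}}. \tag{16}
$$

If $|a|<2$, then $1\le\omega^2\le6$, and the imaginary part gives

$$
E:=\sum_kg_k|\xi_k|^2\le|f||\xi| .
$$

We have $g_1\le1$, $g_m\ge1/b$, and $g_{k+1}=bg_k$ for $k\ge1$. Let $j$ be the largest index with $g_j\le1$. For $j\le k\le m$ we have $g_k\ge1/b$, so $|\xi_k|^2\le bE$. The remaining coordinates are determined by

$$
\xi_{k-1}=a\xi_k-\xi_{k+1}+\mathrm i\omega g_k\xi_k-f_k,\qquad k=j,\dots,1 .
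$$

Write $a=2\cos\vartheta$. The fundamental solution of this recurrence is $\sin(l\vartheta)/\sin\vartheta$, whose modulus is at most $l$. Also, $\sum_{k\le j}g_k|\xi_k|\le\sqrt{mE}$. For $k<j$, it follows that

$$
|\xi_k|\le(m+1)\big(2\sqrt{bE}+\sqrt{6mE}+\sqrt m\,|f|\big).
$$

Summing squares gives $|\xi|^2\le Cm^4(b|f||\xi|+|f|^2)$, and therefore

$$
|\xi|\le Cm^4b\,|f|. \tag{17}
$$

Bounds (16) and (17) exclude poles on the imaginary axis. Integrating their squares over $\omega$, and using $|T|_F^2\le(m+1)|T|^2$, gives $\|T\|_{H_2}^2\le Cm^9b^2$. ∎

## Appendix C. Derivations for General Feedback

We prove (15). The controller is a cascade of stable blocks. For $\operatorname{Re}s>0$, write its output as

$$
u=-\Big(\sum_Ag_A(s)Q_A+\mathcal E(s)\Big)x+\Xi(s)\nu .
$$

Unfolding (14) shows that each cell $A$ contributes

$$
\Phi(s)\,\tau_A^{-2}\,(\eta_{A'}-o_{A'}) \tag{18}
$$

to the force at a node of its child $A'$. Here $\eta_{A'}$ is the output noise generated in the broadcast adder of $A$. The factor $\Phi$ depends on the node and is a product of at most $m$ functions $\phi_d$ with $d\le\ell_A^*$.

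*Approximation error.* Set $\nu=0$ and $\chi_A=(\ell_A^*|s|)^q$. The exact adder inputs have total modulus at most $C\ell_A|x|$, and the weights $\mu_k$ sum to one. Thus (11) gives

$$
|\hat e_{A,k}-e_{A,k}|\le C\ell_A\chi_A|x|+C\max_{A'}|\hat e_{A'}-e_{A'}| .
$$

Since $\ell_A^*\le Cn$, induction over the $m$ levels gives $|\hat y_{A'}-y_{A'}|\le Cn\chi_A|x|$. Also, $|\Phi|\le C$ and $|\Phi-1|\le C\chi_A$. By (10) and $\tau_A\ge b\ell_A^*$, we have

$$
|g_A(s)|\chi_A\le Cb^{-q}|s|^2=Cn^{-2}|s|^2 .
$$

Each node receives $m$ contributions, so each entry of $\mathcal Ex$ has modulus at most $Cn^{-1}|s|^2|x|$. Therefore

$$
|\mathcal E(s)|\le Cn^{-1/2}|s|^2. \tag{19}
$$

*Register noise.* The transfer row from the noises of an adder of $A$ to any of its registers or outputs has norm at most $C\sqrt{\ell_A}$. This holds both pointwise in $s$ and in $H_2$. By the same induction, the row from $\nu$ to $\hat y_{A'}$ has norm at most $C\sqrt{\ell_A^*}$. The filter noise reaches $o_{A'}$ with gain at most $C\sqrt{\tau_A}$.

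By (18), cell $A$ thus contributes to $\Xi(s)$ a block with squared Frobenius norm at most $C|A|\tau_A^{-3}\le C$. Cells of the same level have blocks with disjoint rows and disjoint columns. Hence $|\Xi(s)|\le C$.

*Closed loop.* The target law has closed-loop transfer function

$$
T_0(s)=\frac{I-J}{s^2}+\sum_A\frac{Q_A}{s^2+g_A(s)},
$$

and $|T_0(s)|\le2/|s|^2$ by (10). For $n\ge n_0(m)$, (19) gives $|\mathcal ET_0|\le1/2$ throughout the open right half-plane. The actual closed loop is

$$
x=T_0\,(I+\mathcal ET_0)^{-1}(w+\Xi\nu).
$$

It is the target loop preceded by a filter of $H_\infty$ norm at most $C$.

The squared $H_2$ norms of $(s+1/\tau)^{-2}$ and $s(s+1/\tau)^{-2}$ are $\tau^3/4$ and $\tau/4$. Moreover, $\operatorname{rank}Q_A\le3b$, and $(Q_A)_{vv}\le1/|A'|$ for $v\in A'$. With (9) and (10), these facts give

$$
\|Jx\|^2\le Cb\,\Theta,\qquad
\|(J\dot x)_v\|^2\le Cb^3,\qquad
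\|y_{A'}\|^2\le\frac{C\tau_A^3}{|A'|}\le Cb^3\tau_A^2. \tag{20}
$$

It remains to bound the registers.

*Estimation registers.* Each $S_k^\pm$ is a combination of entries of $Jx$ with total absolute weight at most two. Hence $\|\dot S_k^\pm\|\le Cb^{3/2}$. Put $\sigma=(1+as)^{-1}$. With exact inputs and no register noise, summation by parts in the forward adder gives

$$
z_{a,k}-S_k^+=-(1-\sigma)\sum_{i\le k}\sigma^{k-i}S_i^+ .
$$

Here $|\sigma|\le1$ and $|1-\sigma|\le q|s|$. Restoring the input errors and the noise, we obtain

$$
\|z_{a,k}-S_k^+\|\le Cb^{3/2}\ell_A+\max_{A'}\|\hat e_{A'}-e_{A'}\|+C\sqrt{\ell_A}.
$$

The backward adder satisfies the same estimate. The output weights of an adder sum to one. By induction over the levels, all these register errors, as well as $\|\hat e_{A,k}-e_{A,k}\|$, are therefore at most $Cb^{3/2}\ell_A^*$. The squared register errors along the chain of $A$ sum to at most $C\tau_A^3$.

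For the exact signals, Jensen's inequality gives

$$
\sum_k\|S_k^\pm\|^2\le2\sum_k\|(Jx)_{v_k}\|^2+\frac{2\ell_A}{|A|}\sum_{v\in A}\|(Jx)_v\|^2 .
$$

We sum over $A$, using part 3 of Property III.1 and $\ell_A\le Cb|A|$. The estimation registers contribute at most $Cb^2\Theta$ to the cost.

*Filter registers.* The error bound just proved and (20) give $\|\hat y_{A'}\|\le Cb^{3/2}\tau_A$. From (13),

$$
\|\zeta\|^2\le C\tau_A\big(\|\hat y_{A'}\|^2+1\big)\le Cb^3\tau_A^3,\qquad \|o_{A'}\|\le Cb^{3/2}\tau_A .
$$

Each cell has at most $3b$ children, so the filters contribute at most $Cb^4\Theta$.

*Broadcast registers.* The registers and outputs of the broadcast adder of $A$ have norm at most $C(\|f_A\|+\sqrt{\ell_A})$. Downward induction in (14), using $\tau_{A'}\le\tau_A$, gives $\|f_A\|\le Cb^{3/2}\tau_A$. These registers contribute at most $C\sum_A\ell_Ab^3\tau_A^2\le Cb^2\Theta$.

Adding the three contributions to the first bound in (20) proves (15). ∎
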